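# Second order conditions and tilt stability for semilinear elliptic control problems in measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems with measure controls are studied for monotone semilinear elliptic equations of subcritical growth in dimensions two and three. Quadratic growth is derived from a second order condition at the reference control and a one-sided Legendre condition on the nonlinearity. Neither the target nor the state has to be bounded. A stronger, explicit condition yields local uniqueness and Lipschitz dependence of the optimal state on the target. If the contact set of the adjoint state is interior to the control domain, and the nonlinearity satisfies further growth, continuity, and semiconvexity assumptions, this condition is also necessary and determines the best Lipschitz constant. A three-dimensional example with bounded target shows that coercivity of the second derivative alone does not imply local optimality.

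**Key words.** measure controls, semilinear elliptic equation, second order conditions, Legendre condition, tilt stability

**AMS subject classifications.** 49K20, 49K40, 49J52, 35J61

**1. Introduction.** We investigate local solutions of

$$
\text{(P)}\qquad \min_{u\in\mathcal M(\omega)} J(u)=\frac12\|y_u-y_d\|^2+\alpha\|u\|_{\mathcal M},\tag{1.1}
$$

where the state $y_u$ solves

$$
-\Delta y+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\omega\subset\Omega$ is relatively closed, $\alpha>0$, and $y_d\in L^2(\Omega)$. The space $\mathcal M(\omega)$ of finite signed Borel measures carries the total variation norm $\|\cdot\|_{\mathcal M}$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and primes on $a$ denote derivatives in its second variable.

The second order theory of (P) is due to Casas and Kunisch [5]. Let $F$ be the tracking term, $\bar u$ a stationary control with state $\bar y$, and $z_v$ the linearized state at $\bar u$ in the direction $v$. Set $C^\tau_{\bar u}=\{v:J'(\bar u;v)\le\tau\|z_v\|\}$. Their sufficient condition requires, for some $\kappa_0,\tau,\rho_0>0$ and a suitable $\bar p<n/(n-1)$,

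$$
F''(u)v^2\ge\kappa_0\|z_v\|^2\quad\text{for all }v\in C^\tau_{\bar u}\text{ and all }u\text{ with }\|u-\bar u\|_{W^{-1,\bar p}(\Omega)}<\rho_0.\tag{1.3}
$$

With $a''$ bounded if $n=3$, they deduce quadratic growth in the state [5, Theorem 4.2, Corollary 4.5]. They also obtain stability of order $\sqrt\delta$ under target perturbations of size $\delta$ [5, Theorem 4.7]. They were unable to reduce (1.3) to the case $u=\bar u$; see [5, Remark 4.4].

It turns out that (1.3) asks too much, while its restriction to $u=\bar u$ asks too little. For $n=2$, $\omega=\Omega$, and $a(y)=y^3$, no nonzero stationary control satisfies (1.3). For $n=3$, a stationary control with $F''(\bar u)v^2=\|z_v\|^2$ for all $v$ need not be a local solution.

We supplement positivity at $\bar u$ by a one-sided Legendre condition. Roughly, $1+\alpha a''(x,s)$ must be uniformly positive for $x\in\operatorname{supp}\bar u^+$ and all $s\ge\bar y(x)$, and symmetrically for $\bar u^-$. Under the subcritical growth assumption (A1), this gives quadratic growth for every $\omega$ and $y_d$ (Theorem 4.1). A stronger, explicit condition gives tilt stability: for all nearby targets the local solution is unique, and its state is a Lipschitz function of the target (Theorem 4.2).

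Our main result, Theorem 5.1, shows that the stronger condition is equivalent to tilt stability and identifies the best Lipschitz constant. It needs an additional assumption (A2) on $a$, and the contact set of the adjoint state must be interior to $\omega$, which is automatic for $\omega=\Omega$. Nothing else is assumed about the structure of that set or of $\bar u$. We do not claim that our conditions are necessary for quadratic growth at a single target.

Measure controls for linear equations are treated in [3, 8, 15]. Second order conditions are known for the Navier–Stokes system [6], quasilinear equations [11], and point sources at prescribed positions [13, 14]. G. Wachsmuth and Walter [21] characterize quadratic growth in the bounded Lipschitz norm. They need a linear observation operator with a $C^{1,\gamma}$ kernel, which the Green function with values in $L^2(\Omega)$ is not, and their growth property forces $\bar u$ to have finite support. For box-constrained controls, stability of the states is studied in [4, 9], and full stability is characterized in [19]. Tilt stability was introduced in [16], and its abstract relation to uniform quadratic growth is established in [10, 12].

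Sections 2 and 3 contain estimates for the states and the definitions. Sufficiency is proved in section 4 and necessity in section 5. Section 6 contains the comparison with (1.3) and the counterexample. In section 7 the growth restriction in Theorem 4.1 is removed for autonomous equations on smooth domains with $\omega=\Omega$ and bounded $y_d$ and $\bar y$.

**2. Estimates for the state equation.** The following assumption is in force in sections 2–6.

(A1) The function $a$ is Carathéodory and of class $C^2$ in the second variable, $a'\ge0$, and $a(\cdot,0),a'(\cdot,0)\in L^q(\Omega)$ for some $q>n/2$. Moreover,

$$
|a''(x,s)|\le\phi_2(x)+C|s|^r,\qquad \phi_2\in L^{\hat q}(\Omega),\quad r\ge0,
$$

where $\hat q>1$ if $n=2$, while $\hat q>3$ and $r<1$ if $n=3$.

These are the hypotheses of the second order *necessary* conditions in [5], except that $a(\cdot,0)\in L^1(\Omega)$ is allowed there. We take $q\le2$ and put $p^*=\infty$ for $n=2$ and $p^*=3$ for $n=3$.

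We use the following linear theory; see [20]. For $0\le b\in L^q(\Omega)$, let $L_b=-\Delta+b$ with homogeneous Dirichlet conditions, and let $\mathcal G=L_0^{-1}$. The map $(b,g)\mapsto L_b^{-1}g$ is continuous from $L^q\times L^q$ to $H^1_0(\Omega)\cap C_0(\Omega)$, and $L_b^{-1}1>0$ in $\Omega$. Local $H^1$ solutions of $L_bz=g\in L^q$ are continuous. For a measure $\mu$, the function $z=L_b^{-1}\mu$ is defined by

$$
\int_\Omega z\,L_b\psi\,dx=\int_\Omega\psi\,d\mu\qquad\text{for all }\psi\in H^1_0(\Omega)\text{ with }\Delta\psi\in L^q(\Omega).\tag{2.1}
$$

The operator $L_b^{-1}$ preserves order and, with constants independent of $b$,

$$
|z|\le\mathcal G|\mu|,\qquad \|z\|_{W^{1,p}_0(\Omega)}\le C_p\|\mu\|_{\mathcal M}\quad\text{for }p<\tfrac n{n-1}.\tag{2.2}
$$

For $\eta\in C^\infty(\mathbb R^n)$, inserting $\eta\psi$ in (2.1) gives $L_b(\eta z)=\eta\mu+z\Delta\eta-2\operatorname{div}(z\nabla\eta)$. Hence

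$$
\|\eta z-L_b^{-1}(\eta\mu)\|_{H^1_0(\Omega)}\le C_\eta\|z\|.\tag{2.3}
$$

By [5, Theorem 2.1], each control has a unique state. For $p<n/(n-1)$, the map $u\mapsto y_u\in W^{1,p}_0(\Omega)$ is bounded on bounded sets and sequentially weak\*-to-strong continuous. For $w=y_1-y_0$ we write

$$
b[y_0,y_1]=\int_0^1a'(\cdot,y_0+\theta w)\,d\theta,\qquad c[y_0,y_1]=2\int_0^1(1-\theta)a''(\cdot,y_0+\theta w)\,d\theta.
$$

If $y_0,y_1$ are the states of $u_0,u_1$, then

$$
L_{b[y_0,y_1]}w=u_1-u_0,\qquad L_{a'(\cdot,y_0)}w=u_1-u_0-\tfrac12c[y_0,y_1]w^2.\tag{2.4}
$$

In particular, $u\mapsto y_u$ preserves order and $\|w\|\le C\|u_1-u_0\|_{\mathcal M}$.

Suppose that $y_{0,k}\to y$ and $y_{1,k}\to y$ in $L^p(\Omega)$ for all $p<p^*$. After decreasing $q$ and $\hat q$ within the ranges of (A1), dominated convergence gives

$$
b[y_{0,k},y_{1,k}]\to a'(\cdot,y)\ \text{ in }L^q(\Omega),\qquad c[y_{0,k},y_{1,k}]\to a''(\cdot,y)\ \text{ in }L^{\hat q}(\Omega).\tag{2.5}
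$$

By interpolation, this applies whenever the controls are bounded and their states converge in $L^2(\Omega)$. Note also that the conjugate exponent of $\hat q$ satisfies $2\hat q'<p^*$.

States need not converge uniformly. However, a one-sided bound survives where the controls have a sign. It is a version for sequences of the semicontinuity used in [15] and [5, section 5]. Put

$$
y_*(x)=\lim_{\rho\to0}\operatorname*{ess\,inf}_{B_\rho(x)}y,\qquad y^*(x)=\lim_{\rho\to0}\operatorname*{ess\,sup}_{B_\rho(x)}y.
$$

**LEMMA 2.1.** *Let the controls $u,u_k$ be nonnegative on a fixed ball about $x_0\in\Omega$, and let their states satisfy $y_k\to y$ in $L^1(\Omega)$. Then $y_*(x_0)>-\infty$. For each $\ell<y_*(x_0)$ there is a ball $B$ about $x_0$ such that $y_k\ge\ell$ a.e. in $B$ for all large $k$.*

*Proof.* Kato's inequality states that if $f,g\in L^1_{\rm loc}$ and $\Delta g\ge f$, then $\Delta g^+\ge1_{\{g>0\}}f$; see [17, Chapter 6]. Let $l\in\mathbb R$ and let $\rho$ be small. As $a$ is monotone, we get $\Delta(l-y)^+\ge-|a(\cdot,l)|$ in $B_{2\rho}=B_{2\rho}(x_0)$. Thus $(l-y)^+-\mathcal G(1_{B_{2\rho}}|a(\cdot,l)|)$ is subharmonic there, and

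$$
(l-y)^+\le C\|a(\cdot,l)\|_{L^q(B_{2\rho})}+\frac1{|B_\rho|}\int_{B_{2\rho}}(l-y)^+dx\quad\text{a.e. in }B_\rho.
$$

This proves the first claim.

The same estimate holds for $y_k$. Take $\ell<l<y_*(x_0)$. Choose $\rho$ so that $y\ge l$ a.e. in $B_{2\rho}$ and the first term on the right is at most $(l-\ell)/2$. For $y_k$, the second term is at most $|B_\rho|^{-1}\|y_k-y\|_{L^1(\Omega)}$, which tends to zero. $\square$

The symmetric statement holds for nonpositive controls and $y^*$.

**3. Stationary controls and second order quantities.** For $e\in L^2(\Omega)$ let $J_e(u)=J(u)-(e,y_u)$. Up to a constant, this is the cost with target $y_d+e$. For $\varphi\in C_0(\Omega)$ set

$$
D_\varphi(u)=\alpha\|u\|_{\mathcal M}+\int\varphi\,du=\int(\alpha+\varphi)\,du^++\int(\alpha-\varphi)\,du^-.
$$

We call $u$ *stationary* for $J_e$ if its adjoint state $\varphi=L_{a'(\cdot,y_u)}^{-1}(y_u-y_d-e)$ satisfies

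$$
|\varphi|\le\alpha\ \text{ on }\omega,\qquad D_\varphi(u)=0.
$$

Then $D_\varphi\ge0$ on $\mathcal M(\omega)$, and $\varphi=\mp\alpha$ on $\operatorname{supp}u^\pm$. Every local minimizer with respect to $\|\cdot\|_{\mathcal M}$ is stationary [5, Theorem 3.4].

Let $u_0$ be stationary for $J_e$ with adjoint state $\varphi$, and let $u_1$ be any control. Testing the second equation in (2.4) with $\varphi$ gives the exact expansion

$$
J_e(u_1)-J_e(u_0)=\frac12\int_\Omega\big(1-\varphi\,c[y_0,y_1]\big)(y_1-y_0)^2dx+D_\varphi(u_1).\tag{3.1}
$$

From now on $\bar u$ is stationary for $J$, with state $\bar y$ and adjoint state $\bar\varphi$. We set

$$
\bar L=L_{a'(\cdot,\bar y)},\qquad z_v=\bar L^{-1}v,\qquad \bar m=1-\bar\varphi\,a''(\cdot,\bar y),\qquad Q(z)=\int_\Omega\bar m z^2dx,
$$

so that $F''(\bar u)v^2=Q(z_v)$; see [5, (3.3)]. The *contact set* is $K=K_+\cup K_-$, where

$$
K_\pm=\{x\in\omega:\bar\varphi(x)=\mp\alpha\}.
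$$

These are disjoint compact subsets of $\Omega$, and $\operatorname{supp}\bar u^\pm\subset K_\pm$.

Let $Z$ be the linear space of all $z\in L^2(\Omega)$ such that $\bar mz^2\in L^1(\Omega)$,

$$
\eta z\in H^1_0(\Omega)\ \text{ for all }\eta\in C^\infty(\mathbb R^n)\text{ vanishing near }K,\qquad \bar Lz=0\ \text{ in }\Omega\setminus K.
$$

Following [7, 21], we measure the curvature of the control cost by a second subderivative,

$$
D''(z)=\inf\Big\{\liminf_{k\to\infty}\frac{2}{t_k^2}D_{\bar\varphi}(\bar u+t_kv_k):\ 0<t_k\to0,\ v_k\in\mathcal M(\omega),\ z_{v_k}\rightharpoonup z\text{ in }L^2(\Omega)\Big\}\ge0.
$$

Here and below $\inf\emptyset=+\infty$. The *one-sided Legendre constant* is

$$
\nu(x_0)=\begin{cases}\displaystyle\sup_{\rho>0,\ \ell<\bar y_*(x_0)}\ \operatorname*{ess\,inf}_{x\in B_\rho(x_0)\cap\Omega}\ \inf_{s\ge\ell}\,[1+\alpha a''(x,s)],&x_0\in K_+,\\[3mm]\displaystyle\sup_{\rho>0,\ \ell>\bar y^*(x_0)}\ \operatorname*{ess\,inf}_{x\in B_\rho(x_0)\cap\Omega}\ \inf_{s\le\ell}\,[1-\alpha a''(x,s)],&x_0\in K_-.\end{cases}\tag{3.2}
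$$

If $a''$ is independent of $x$, $x_0\in K_+$, and $\bar y_*(x_0)<\infty$, this is simply $\inf\{1+\alpha a''(s):s\ge\bar y_*(x_0)\}$. Finally, we write $\nu(S)=\inf_S\nu$ for $S\subset K$, and

$$
\kappa=\min\Big\{\nu(K),\ \inf\{Q(z):z\in Z,\ \|z\|=1\}\Big\}.\tag{3.3}
$$

**4. Sufficient conditions for growth and stability.** We begin with a fixed target.

**THEOREM 4.1.** *Assume (A1), and let the stationary control $\bar u$ satisfy*

$$
\nu(\operatorname{supp}\bar u)>0\qquad\text{and}\qquad Q(z)+D''(z)>0\quad\forall z\in Z\setminus\{0\}.\tag{4.1}
$$

*Then there are $\varepsilon,\sigma>0$ such that*

$$
J(u)\ge J(\bar u)+\frac\sigma2\|y_u-\bar y\|^2\qquad\text{whenever }\|y_u-\bar y\|\le\varepsilon.\tag{4.2}
$$

For varying targets we use the stronger condition

$$
\text{(SSC)}\qquad\nu(K)>0\qquad\text{and}\qquad Q(z)>0\quad\forall z\in Z\setminus\{0\}
$$

and the weak\* sequentially compact sets

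$$
N_\varepsilon=\{u\in\mathcal M(\omega):\|y_u-\bar y\|\le\varepsilon,\ \|u\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}+1\}.
$$

We call $\bar u$ *tilt stable with constant* $\Lambda>0$ if there are $\varepsilon,\delta>0$ with the following properties. For $\|e\|\le\delta$, the functional $J_e$ has a unique minimizer $u(e)$ in $N_\varepsilon$. Moreover, $u(0)=\bar u$, and the associated states satisfy $\|y(e)-y(e')\|\le\Lambda\|e-e'\|$.

For $\sigma\in\mathbb R$ we also consider the following uniform growth property.

(G$_\sigma$) There are $\varepsilon,\delta>0$ such that, whenever $\|e\|\le\delta$ and $u^0\in N_\varepsilon$ is stationary for $J_e$,

$$
J_e(u)\ge J_e(u^0)+\frac\sigma2\|y_u-y_{u^0}\|^2\qquad\forall u\in N_\varepsilon.
$$

**THEOREM 4.2.** *Assume (A1), and let $\bar u$ be stationary.*

(i) *(G$_\sigma$) holds for every real $\sigma<\kappa$.*

(ii) *(SSC) implies (G$_\sigma$) for some $\sigma>0$.*

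(iii) *If (G$_\sigma$) holds with $\sigma>0$, then $\bar u$ is tilt stable with constant $1/\sigma$. In addition, $u(e)$ is the only stationary control of $J_e$ in $N_\varepsilon$, and $e\mapsto\|u(e)\|_{\mathcal M}$ is Lipschitz.*

Both theorems rest on the next lemma. Its third step is the usual argument for Legendre forms [2, section 3.3]. The first two steps and Lemma 2.1 replace the uniform convergence of states that is normally needed to apply that argument.

**LEMMA 4.3.** *Let $\varepsilon_k\to0$, $e_k\to0$ in $L^2(\Omega)$, and $\sigma_k\to\sigma\in\mathbb R$. Let $u_k^0,u_k\in N_{\varepsilon_k}$ have states $y_k^0,y_k$. Suppose that $u_k^0$ is stationary for $J_{e_k}$ and*

$$
J_{e_k}(u_k)<J_{e_k}(u_k^0)+\frac{\sigma_k}2\|y_k-y_k^0\|^2.\tag{4.3}
$$

(a) *For each real $\beta<\nu(K)$ there is $z\in Z$ with $\|z\|\le1$ and*
$$Q(z)+\beta(1-\|z\|^2)\le\sigma.$$

(b) *If $e_k=0$ and $u^0_k=\bar u$ for all $k$, then for each real $\beta<\nu(\operatorname{supp}\bar u)$ there is $z\in Z$ with $\|z\|\le1$ and*
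$$Q(z)+D''(z)+\beta(1-\|z\|^2)\le\sigma.$$

*Proof.* Put $S=K$ in case (a) and $S=\operatorname{supp}\bar u$ in case (b). By (2.5), the adjoint states $\varphi_k$ of $u_k^0$ converge uniformly to $\bar\varphi$.

*Step 1: removal of misplaced mass.* Fix $0<\gamma<\alpha$ and define

$$
V_\pm^\gamma=\{x\in\omega:\alpha\pm\bar\varphi(x)\le\gamma\},\qquad \hat u_k=u_k^+|_{V_+^\gamma}-u_k^-|_{V^\gamma_-},\qquad\mu_k=u_k-\hat u_k.
$$

The measures $\hat u_k$ and $\mu_k$ are mutually singular, and

$$
D_\psi(\mu_k)\ge\frac\gamma2\|\mu_k\|_{\mathcal M}\qquad\text{if }\|\psi-\bar\varphi\|_\infty\le\frac\gamma2.\tag{4.4}
$$

The integral in (3.1), written for $u_k^0$ and $u_k$, tends to zero by (2.5). Hence (4.3) gives $D_{\varphi_k}(\mu_k)\le D_{\varphi_k}(u_k)\to0$. Therefore $\|\mu_k\|_{\mathcal M}\to0$, and the states $\hat y_k$ of $\hat u_k$ converge to $\bar y$. Consequently

$$
\psi_k=L^{-1}_{b[\hat y_k,y_k]}(\hat y_k-y_d-e_k)\to\bar\varphi\quad\text{uniformly}.
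$$

From (2.4), (2.1), and (4.4) we obtain, for large $k$,

$$
J_{e_k}(u_k)-J_{e_k}(\hat u_k)=\tfrac12\|y_k-\hat y_k\|^2+D_{\psi_k}(\mu_k)\ge\frac\gamma2\|\mu_k\|_{\mathcal M}.
$$

On the other hand,

$$
\big|\|y_k-y_k^0\|^2-\|\hat y_k-y_k^0\|^2\big|\le o(1)\|\mu_k\|_{\mathcal M}.
$$

Thus $\hat u_k$ also satisfies (4.3) for large $k$. Moreover, $\operatorname{supp}(u_k^0)^\pm\subset V^\gamma_\pm$ for large $k$. The compact sets $V_\pm^\gamma$ decrease to $K_\pm$ as $\gamma\to0$. By a diagonal choice we may therefore assume that

$$
\text{each neighborhood of }K_\pm\text{ contains }\operatorname{supp}u_k^\pm\cup\operatorname{supp}(u_k^0)^\pm\text{ for large }k.\tag{4.5}
$$

A state determines its control, so (4.3) forces $t_k=\|y_k-y_k^0\|>0$. Set

$$
z_k=\frac{y_k-y_k^0}{t_k},\quad v_k=\frac{u_k-u_k^0}{t_k},\quad b_k=b[y_k^0,y_k],\quad c_k=c[y_k^0,y_k],\quad m_k=1-\varphi_kc_k.
$$

Then $L_{b_k}z_k=v_k$ and $m_k\to\bar m$ in $L^{\hat q}(\Omega)$. Along a subsequence, $z_k\rightharpoonup z$ in $L^2(\Omega)$ with $\|z\|\le1$. By (3.1) and (4.3),

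$$
\int_\Omega(m_k-\beta)z_k^2\,dx+\beta+\frac2{t_k^2}D_{\varphi_k}(u_k)<\sigma_k.\tag{4.6}
$$

*Step 2: compactness away from $S$.* If $\eta\in C^\infty(\mathbb R^n)$ vanishes near $K$, then $\eta v_k=0$ for large $k$. By (2.3), $\eta z_k$ is bounded in $H^1_0(\Omega)$. Hence $\eta z\in H^1_0(\Omega)$ and $\bar Lz=0$ in $\Omega\setminus K$.

If $\eta$ vanishes merely near $S$, we claim that $\eta v_k$ is bounded in $\mathcal M(\Omega)$. Only case (b) needs an argument. Choose $0\le\chi_\pm\in C_c^\infty(\Omega\setminus(S\cup K_\mp))$ equal to one near $K_\pm\cap\operatorname{supp}\eta$. By (4.5), for large $k$,

$$
\pm\chi_\pm v_k=\chi_\pm u_k^\pm/t_k\ge0,\qquad|\eta v_k|\le C(\chi_+v_k-\chi_-v_k).
$$

The functions $h_k=L_{b_k}^{-1}1$ converge in $H^1_0\cap C_0$ to a function that is positive in $\Omega$. By (2.1),

$$
\int\chi_\pm h_k\,dv_k=\int_\Omega z_k\big(\chi_\pm-2\nabla\chi_\pm\cdot\nabla h_k-h_k\Delta\chi_\pm\big)dx.
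$$

The right-hand side is bounded, which proves the claim. Now (2.2), (2.3), and Rellich's theorem give

$$
z_k\to z\ \text{ in }L^p(\Omega\setminus U)\quad\text{for all }p<p^*\text{ and all neighborhoods }U\text{ of }S.\tag{4.7}
$$

*Step 3: semicontinuity near $S$.* Take $\beta<\beta'<\nu(S)$ and $x_0\in S\cap K_+$. By (3.2), there is $\ell<\bar y_*(x_0)$ with $1+\alpha a''(x,s)\ge\beta'$ for a.e. $x$ near $x_0$ and all $s\ge\ell$. By (4.5) and Lemma 2.1, $y_k\ge\ell$ and $y_k^0\ge\ell$ on a ball about $x_0$ for large $k$. Hence $c_k\ge(\beta'-1)/\alpha$ there.

Since $\varphi_k\to\bar\varphi$ uniformly and $\bar\varphi(x_0)=-\alpha$, on a smaller ball we have, for large $k$,

$$
m_k\ge1+\frac{|\varphi_k|}\alpha(\beta'-1)\ge\beta,\qquad|\varphi_k|\ge\frac\alpha2.
$$

Points of $S\cap K_-$ are treated symmetrically. By compactness, these inequalities hold a.e. in a neighborhood $U$ of $S$ for all large $k$.

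By (4.7) and $2\hat q'<p^*$,

$$
\int_{\Omega\setminus U}(m_k-\beta)z_k^2\,dx\to\int_{\Omega\setminus U}(\bar m-\beta)z^2dx.
$$

So (4.6) shows that $\sqrt{m_k-\beta}\,z_k$ is bounded in $L^2(U)$. Its weak limit is $\sqrt{\bar m-\beta}\,z$, because $\sqrt{m_k-\beta}\to\sqrt{\bar m-\beta}$ in $L^2(U)$. It follows that $\bar mz^2\in L^1(\Omega)$, so $z\in Z$, and

$$
Q(z)+\beta(1-\|z\|^2)+\liminf_{k\to\infty}\frac2{t_k^2}D_{\varphi_k}(u_k)\le\sigma.\tag{4.8}
$$

This proves (a).

*Step 4: the curvature term.* On $U$ we have $|c_k|\le C(1+m_k-\beta)$. Together with (4.7), this shows that $c_kz_k^2$ is bounded in $L^1(\Omega)$. In case (b), (2.4) and (2.2) give

$$
z_{v_k}-z_k=\frac{t_k}2\bar L^{-1}(c_kz_k^2)\to0\quad\text{in }L^2(\Omega).
$$

Thus $z_{v_k}\rightharpoonup z$, and the lower limit in (4.8) is at least $D''(z)$. $\square$

*Proof of Theorem 4.1.* If (4.2) fails for all $\varepsilon,\sigma>0$, there are $u_k$ with $\|y_k-\bar y\|\le1/k$ and $J(u_k)<J(\bar u)+\frac1{2k}\|y_k-\bar y\|^2$. Then $\limsup\|u_k\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}$, so $u_k\in N_{1/k}$ for large $k$. Lemma 4.3(b), with $0<\beta<\nu(\operatorname{supp}\bar u)$, gives $z\in Z$ with $\|z\|\le1$ and

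$$
Q(z)+D''(z)+\beta(1-\|z\|^2)\le0.
$$

This is impossible for $z=0$, and it contradicts (4.1) for $z\ne0$. $\square$

*Proof of Theorem 4.2.* (i) If (G$_\sigma$) fails, apply Lemma 4.3(a) with $\sigma_k=\sigma<\beta<\kappa$. Since $Q(z)\ge\beta\|z\|^2$ on $Z$, we get the contradiction $\beta\le\sigma$.

(ii) Otherwise Lemma 4.3(a) applies with $\sigma_k=1/k$ and $0<\beta<\nu(K)$. It gives $Q(z)+\beta(1-\|z\|^2)\le0$, which is impossible under (SSC).

(iii) By weak\* compactness, $J_e$ has a minimizer $u$ in $N_\varepsilon$. Any such minimizer satisfies

$$
\frac\sigma2\|y_u-\bar y\|^2\le J(u)-J(\bar u)\le(e,y_u-\bar y).
$$

Hence $\|y_u-\bar y\|\le2\|e\|/\sigma$ and $\|u\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}+C\|e\|$. For small $e$, the control $u$ is therefore interior to $N_\varepsilon$ in the norm topology, and so it is stationary. By (G$_\sigma$), every stationary control in $N_\varepsilon$ is the strict minimizer on that set. This gives both uniqueness statements.

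Adding the growth inequalities at $u(e)$ and $u(e')$ yields

$$
\sigma\|y(e)-y(e')\|^2\le(e-e',y(e)-y(e')).
$$

Finally, $J_e(u(e))\le J_e(u(e'))$ implies $\|u(e)\|_{\mathcal M}-\|u(e')\|_{\mathcal M}\le C\|y(e)-y(e')\|$, and $e$ and $e'$ can be interchanged. $\square$

**5. A characterization of tilt stability.** For the converse we need more of the nonlinearity.

(A2) In (A1), $a'(\cdot,0)\in L^2(\Omega)$, $\phi_2$ is constant, and $r<1/2$ if $n=3$. On bounded intervals, $a''(x,\cdot)$ is uniformly continuous, uniformly in $x$. Moreover, $\operatorname{sign}(s)\,a''(x,s)\ge-C$.

This covers every nondecreasing $a\in C^2(\mathbb R)$ with bounded $a''$ and, for $n=2$, every nondecreasing polynomial. Under (A2), the first convergence in (2.5) holds in $L^2(\Omega)$, and $\Delta\bar\varphi\in L^2(\Omega)$.

**THEOREM 5.1.** *Assume (A1) and (A2). Let $\bar u$ be stationary, with $K$ contained in the interior of $\omega$. Then the following statements are equivalent:*

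(a) *(SSC) holds;*

(b) *the number $\kappa$ in (3.3) is positive;*

(c) *(G$_\sigma$) holds for some $\sigma>0$;*

(d) *$\bar u$ is tilt stable.*

*In this case the infimum of the constants of tilt stability is $1/\kappa$, with $1/\infty=0$.*

The proof takes three lemmas, all under the hypotheses of the theorem. The first explains why $D''$ is absent from (SSC): an arbitrarily small change of the target flattens the adjoint state near $K$. It uses Maz'ya's smooth truncation of nonnegative $H^2$ functions; see [1, section 3.3].

**LEMMA 5.2.** *For small $h>0$ there are $\varphi_h\in H^1_0(\Omega)\cap C_0(\Omega)$ and open sets $W_\pm$, depending on $h$, such that $K_\pm\subset W_\pm\subset\omega$, $|\varphi_h|\le\alpha$ on $\omega$, $\varphi_h=\mp\alpha$ on $W_\pm$, and*

$$
\|\varphi_h-\bar\varphi\|_\infty+\|\Delta(\varphi_h-\bar\varphi)\|\to0\qquad(h\to0).
$$

*Proof.* We modify $\bar\varphi$ near $K_+$; the set $K_-$ is treated symmetrically. Choose an open set $V$ with $K_+\subset V\Subset\operatorname{int}\omega$ and $\bar\varphi<0$ on $\bar V$. Then $f=\alpha+\bar\varphi$ belongs to $H^2(V)$. On $\bar V$ it is nonnegative and vanishes exactly on $K_+$.

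Let $g=\chi f$, where $0\le\chi\in C_c^\infty(V)$ equals one near $K_+$. Since $\nabla g\in L^6$, for $\lambda>0$ we can integrate by parts:

$$
I_\lambda:=\int\frac{|\nabla g|^4}{(g+\lambda)^2}\,dx=\int\frac{\operatorname{div}(|\nabla g|^2\nabla g)}{g+\lambda}\,dx\le CI_\lambda^{1/2}\|D^2g\|.
$$

Letting $\lambda\to0$ shows that $1_{\{f>0\}}|\nabla f|^2/f$ is square integrable near $K_+$.

Take a smooth $T$ on $[0,\infty)$ with $0\le T(s)\le s$, $T=0$ on $[0,1]$, and $T(s)=s$ for $s\ge2$. Put $\varphi_h=-\alpha+hT(f/h)$ in $V$ and $W_+=\{x\in V:f(x)<h\}$. This changes $\bar\varphi$ by at most $2h$, and only on $V\cap\{f<2h\}$, a set that shrinks to $K_+$. Since $\Delta f=0$ a.e. on $\{f=0\}$,

$$
|\Delta(\varphi_h-\bar\varphi)|\le C\,1_{\{0<f<2h\}}\big(|\Delta f|+|\nabla f|^2/f\big)\quad\text{in }V.
$$

Dominated convergence finishes the proof. $\square$

**LEMMA 5.3.** *(G$_\sigma$) implies $\kappa\ge\sigma$.*

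*Proof.* Let $\varepsilon,\delta$ be as in (G$_\sigma$), let $0<\varepsilon'\le\varepsilon$, and put $W=W_+\cup W_-$. Call a control $u$ *compatible* if $u^\pm$ is concentrated on $W_\pm$, $\|u\|_{\mathcal M}<\|\bar u\|_{\mathcal M}+1$, and $\|y_u-\bar y\|<\varepsilon'$. Such a control is stationary for $J_e$, with adjoint state $\varphi_h$, where

$$
e=y_u-\bar y+\Delta(\varphi_h-\bar\varphi)-a'(\cdot,y_u)\varphi_h+a'(\cdot,\bar y)\bar\varphi.
$$

For all small $h$ and $\varepsilon'$, we have $\|e\|\le\delta$ for every compatible $u$. By (G$_\sigma$) and (3.1), the states of any two compatible controls satisfy

$$
\int_\Omega\big(1-\varphi_hc[y_0,y_1]\big)(y_1-y_0)^2dx\ge\sigma\|y_1-y_0\|^2.
$$

Let $u$ be compatible and let $v\in L^2(\Omega)$ vanish outside $W$. For small $\lambda>0$, the controls

$$
u_0=u+\lambda(1_{W_+}-1_{W_-})|v|,\qquad u_1=u_0+\lambda v
$$

are compatible. By (2.4) and (2.5), $(y_1-y_0)/\lambda$ converges uniformly to $z=L^{-1}_{a'(\cdot,y_u)}v$ as $\lambda\to0$. Therefore

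$$
\int_\Omega\big(1-\varphi_ha''(\cdot,y_u)\big)z^2dx\ge\sigma\|z\|^2.\tag{5.1}
$$

Every $z\in C_c^\infty(W_+)$ is of this form. Hence

$$
1+\alpha a''(x,y_u(x))\ge\sigma\quad\text{a.e. in }W_+,\text{ for every compatible }u.\tag{5.2}
$$

*The bound for $Q$.* Let $z\in Z$. Then $a''(\cdot,\bar y)z^2$ is integrable: near $K$ because $\bar mz^2$ is, and elsewhere because $z$ is of class $H^1$ there. Take $\eta\in C_c^\infty(W)$ equal to one near $K$. Choose $\zeta_j\in C_c^\infty(W)$ converging to $\eta z$ in $L^2$ with the weight $1+|a''(\cdot,\bar y)|$.

The functions $z_j=(1-\eta)z+\zeta_j$ belong to $H^1_0(\Omega)$. Moreover, $\bar Lz_j=2\nabla\eta\cdot\nabla z+z\Delta\eta+\bar L\zeta_j$ lies in $L^2(\Omega)$ and vanishes outside $W$. Apply (5.1) to $u=\bar u$ and $z_j$. Letting $j\to\infty$ and then $h\to0$ gives $Q(z)\ge\sigma\|z\|^2$.

*The bound for $\nu$.* We first observe that, if a control $u$ is nonnegative near $x_1\in\omega$ and $\lambda>0$, then

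$$
(y_{u+\lambda\delta_{x_1}})_*(x_1)=+\infty.\tag{5.3}
$$

Indeed, $d=y_{u+\lambda\delta_{x_1}}-y_u$ satisfies $0\le d=\lambda\mathcal G\delta_{x_1}-\mathcal G(bd)$ with $0\le b\in L^2(\Omega)$. By the Cauchy–Schwarz inequality,

$$
\mathcal G(bd)(x)\le\lambda\|b\|\,\|\mathcal G\delta_x\cdot\mathcal G\delta_{x_1}\|.
$$

This is bounded if $n=2$ and is $O(|x-x_1|^{-1/2})$ if $n=3$. So $d(x)\to\infty$ as $x\to x_1$, while $y_u$ is bounded below near $x_1$ by Lemma 2.1.

Now fix $h$ and $x_0\in K_+$. Let $B=B_\rho(x_0)\Subset W_+$, let $\mu_\rho$ be the uniform probability measure on $\partial B$, and set

$$
u^\circ=\bar u|_{\Omega\setminus B}+\bar u(\{x_0\})\mu_\rho.
$$

Then $\|u^\circ\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}$, and $u^\circ\to\bar u$ weakly\* as $\rho\to0$. Fix $\rho$ so that $u^\circ$ is compatible. Its state satisfies $L_{b[0,y^\circ]}y^\circ=u^\circ-a(\cdot,0)$. By (2.3), $y^\circ\in H^1_{\rm loc}(B)$, and so $y^\circ$ is continuous in $B$. Furthermore,

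$$
y^\circ(x_0)\le\bar y_*(x_0).\tag{5.4}
$$

If $\bar u(\{x_0\})=0$, this follows from $u^\circ\le\bar u$. Otherwise the right-hand side is infinite by (5.3).

Given $x_1\in B$, there is a rational $\lambda_0>0$ such that $u^\circ+\lambda\delta_{x_1}$ is compatible for $0\le\lambda\le\lambda_0$. The associated states satisfy $|y_\lambda-y_{\lambda'}|\le|\lambda-\lambda'|\mathcal G\delta_{x_1}$. So, for a.e. $x$, the values $y_\lambda(x)$ with rational $\lambda\in[0,\lambda_0]$ are dense in $[y^\circ(x),y_{\lambda_0}(x)]$. By (5.2), $1+\alpha a''(x,\cdot)\ge\sigma$ on that interval for a.e. $x\in B$.

By (5.3), the upper endpoint exceeds any given integer a.e. in a neighborhood of $x_1$. For each integer, countably many such neighborhoods cover $B$. We conclude that

$$
1+\alpha a''(x,s)\ge\sigma\qquad\text{for a.e. }x\in B\text{ and all }s\ge y^\circ(x).
$$

Let $\vartheta>0$. The continuity of $y^\circ$ and the uniform continuity in (A2) give $\ell<y^\circ(x_0)$ such that $1+\alpha a''(x,s)\ge\sigma-\vartheta$ for a.e. $x$ near $x_0$ and all $s\ge\ell$. With (5.4), this proves $\nu(x_0)\ge\sigma$. The argument on $K_-$ is symmetric. $\square$

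The last lemma follows the pattern of the abstract theory in [10, 12, 16]. Theorem 4.2(i), with negative $\sigma$, supplies the prox-regularity that is assumed there.

**LEMMA 5.4.** *If $\bar u$ is tilt stable with constant $\Lambda$, then (G$_{1/\Lambda}$) holds.*

*Proof.* Let $\varepsilon,\delta$ be as in the definition of tilt stability. The function $\Phi(e)=\min_{N_\varepsilon}J_e$ is concave and continuous on $\{\|e\|\le\delta\}$, and

$$
-(f-e,y(f))\le\Phi(f)-\Phi(e)\le-(f-e,y(e)).
$$

Thus $y(\cdot)$ is monotone and $\Phi$ has the $\Lambda$-Lipschitz gradient $-y(\cdot)$. For $u\in N_\varepsilon$ it follows that

$$
J_e(u)\ge\Phi(f)+(f-e,y_u)\ge\Phi(e)+(f-e,y_u-y(e))-\frac\Lambda2\|f-e\|^2.
$$

If $\|e\|$ and $\|y_u-\bar y\|$ are small, we can take $f=e+\Lambda^{-1}(y_u-y(e))$. This gives

$$
J_e(u)\ge J_e(u(e))+\frac1{2\Lambda}\|y_u-y(e)\|^2.
$$

It remains to show that every stationary control of $J_e$ in $N_{\varepsilon'}$ equals $u(e)$, provided $\varepsilon'$ and $\|e\|$ are small.

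We first check that $\kappa>-\infty$. By Lemma 2.1, $\bar y$ is bounded below near $K_+$ and above near $K_-$. So (A2) gives $\nu(K)>-\infty$, and $\bar m\ge-C$ near $K$. For $z\in Z$ and $\eta$ vanishing near $K$, testing $\bar Lz=0$ with $\eta^2z$ gives $\|\nabla(\eta z)\|\le\|z\nabla\eta\|$. Hence $Q(z)\ge-C\|z\|^2$ on $Z$. By Theorem 4.2(i), (G$_{-R}$) holds for some $R>0$.

Let $u^0\in N_{\varepsilon'}$, with state $y^0$, be stationary for $J_e$. Let $f$ maximize the continuous concave function

$$
f\mapsto R\Phi(f)+(f,e+Ry^0)-\tfrac12\|f\|^2
$$

over $\|f\|\le\delta$. Differentiating at $f$ in the direction $-f$ and using the monotonicity of $y(\cdot)$, we find $\|f\|\le\|e\|+R\varepsilon'$. So $f$ is small, hence interior, and $f-e=R(y^0-y(f))$. From (G$_{-R}$) and $J_f(u(f))\le J_f(u^0)$ we obtain

$$
-\frac R2\|y(f)-y^0\|^2\le J_e(u(f))-J_e(u^0)\le(f-e,y(f)-y^0)=-R\|y(f)-y^0\|^2.
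$$

Therefore $y(f)=y^0$, $f=e$, and $u^0=u(e)$. $\square$

*Proof of Theorem 5.1.* Clearly (b) implies (a), and Theorem 4.2 gives (a)$\Rightarrow$(c)$\Rightarrow$(d). If (d) holds with constant $\Lambda$, Lemmas 5.4 and 5.3 give $\kappa\ge1/\Lambda>0$. Conversely, Theorem 4.2(i) and (iii) show that every $\Lambda>1/\kappa$ is a constant of tilt stability. $\square$

**6. Comparison with the earlier condition and a counterexample.** For autonomous equations with $\omega=\Omega$, condition (1.3) imposes the Legendre inequality on the whole real line.

**PROPOSITION 6.1.** *Let $\omega=\Omega$, and let $a=a(s)$ satisfy (A1), with $a''$ bounded if $n=3$. Suppose that the stationary control $\bar u$ satisfies (1.3). Then*

$$
1+\alpha a''\ge\kappa_0\ \text{ on }\mathbb R\ \text{ if }\bar u^+\ne0,\qquad1-\alpha a''\ge\kappa_0\ \text{ on }\mathbb R\ \text{ if }\bar u^-\ne0.
$$

*If in addition $a''(\bar y)\in L^\infty(\Omega)$, then (4.1) holds.*

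*Proof.* By stationarity and the convexity of the norm,

$$
0\le J'(\bar u;v)\le t^{-1}D_{\bar\varphi}(\bar u+tv)\qquad\forall t>0.\tag{6.1}
$$

Let $x_0\in\operatorname{supp}\bar u^+$, $B=B_\rho(x_0)$, and $\mu=\bar u|_{B_{\rho/2}(x_0)}$, with $\rho$ small. Let $\xi\ne0$ be the Green potential of $\mu$ in $B$, extended by zero. Then $v:=\Delta\xi=\mu'-\mu$, where the balayage $\mu'\ge0$ is carried by $\partial B$ and has the same mass as $\mu$. By (6.1) and (2.1), as $\rho\to0$,

$$
J'(\bar u;v)\le\int(\alpha+\bar\varphi)\,d\mu'=\int\bar\varphi\,dv=\int_B\xi\,\Delta\bar\varphi\,dx=o(\|\xi\|),
$$

since $\Delta\bar\varphi\in L^2(\Omega)$. For fixed $0\le b\in L^2(\Omega)$, (2.2) gives

$$
\|L_b^{-1}v+\xi\|=\|L_b^{-1}(b\xi)\|\le C\|b\|_{L^2(B)}\|\xi\|=o(\|\xi\|).
$$

In particular $\|z_v\|/\|\xi\|\to1$, and $v\in C^\tau_{\bar u}$ for small $\rho$.

Fix $s\in\mathbb R$. Points have zero $W^{1,p}$ capacity for $p<n$. So there are $y_j\in C_c^\infty(\Omega)$, equal to $s$ near $x_0$, that converge to $\bar y$ in $W^{1,p}_0(\Omega)$ for all $p<n/(n-1)$. The controls $u_j=-\Delta y_j+a(y_j)$ converge to $\bar u$ in $W^{-1,\bar p}(\Omega)$, and their adjoint states $\varphi_j$ converge uniformly to $\bar\varphi$. By [5, (3.3)], as $\rho\to0$,

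$$
F''(u_j)v^2=\int_\Omega\big(1-\varphi_ja''(y_j)\big)\big(L^{-1}_{a'(y_j)}v\big)^2dx=\big(1-\varphi_j(x_0)a''(s)+o(1)\big)\|\xi\|^2.
$$

Thus (1.3) gives $1-\varphi_j(x_0)a''(s)\ge\kappa_0$ for large $j$, and so $1+\alpha a''(s)\ge\kappa_0$. The case of $\bar u^-$ is symmetric. In particular, $\nu(\operatorname{supp}\bar u)\ge\kappa_0$.

Finally, let $z\in Z\setminus\{0\}$ with $D''(z)<\infty$. By (6.1), there are $v_k$ with $z_{v_k}\rightharpoonup z$ and $J'(\bar u;v_k)\to0$. Since $J'(\bar u;\cdot)$ is convex, Mazur's lemma allows us to assume that $z_{v_k}\to z$ strongly. Then $v_k\in C^\tau_{\bar u}$ for large $k$. If $a''(\bar y)$ is bounded, passing to the limit in (1.3) at $u=\bar u$ gives $Q(z)\ge\kappa_0\|z\|^2$. $\square$

*Remark 6.2.* Let $n=2$, $\omega=\Omega$, and $a(s)=s^3$. By Proposition 6.1, no stationary $\bar u\ne0$ satisfies (1.3). In contrast, (SSC) holds whenever $\bar\varphi\le0$, because then $K_-=\emptyset$, $\bar y\ge0$, $\bar m\ge1$, and $\nu(K)\ge1$. Every compactly supported $\bar u\ge0$ occurs in this way: choose $\bar\varphi\in C_c^\infty(\Omega)$ with values in $[-\alpha,0]$ and equal to $-\alpha$ on $\operatorname{supp}\bar u$, and set $y_d=\bar y-\bar L\bar\varphi$.

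Next we show that (1.3) cannot be restricted to $u=\bar u$. The example also shows that the half-lines in (3.2) cannot be replaced by a small neighborhood of the range of $\bar y$.

**THEOREM 6.3.** *Let $\omega=\Omega=B_1(0)\subset\mathbb R^3$ and $\alpha=1$. There are a nondecreasing $a\in C^\infty(\mathbb R)$ with compactly supported $a''$, a target $y_d\in L^\infty(\Omega)$, and a stationary control $\bar u$ with bounded state such that*

$$
F''(\bar u)v^2=\|z_v\|^2\qquad\forall v\in\mathcal M(\Omega),
$$

*but $\bar u$ is not a local solution, even with respect to $\|\cdot\|_{\mathcal M}$.*

*Proof.* Take $a$ with $a(0)=0$, $0\le a'\le216$, $a'=216$ on $(-\infty,2]$, and $a'=0$ on $[3,\infty)$. For $k\ge2$ let $x_k=(2^{-k},0,0)$ and $\rho_k=8^{-k}$. Let $\mu_k$ be the uniform measure of mass $4\pi\rho_k$ on $\partial B_{\rho_k}(x_k)$, and put $\bar u=\sum_{k\ge2}\mu_k$.

The Newtonian potential of $\mu_k$ is $\min\{1,\rho_k/|x-x_k|\}$. It is at most $4^{1-k}$ outside $B_{2^{-k-2}}(x_k)$, and these balls are pairwise disjoint. Hence

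$$
0\le\bar y\le\mathcal G\bar u\le\frac43,
$$

so $a''(\bar y)=0$ and $F''(\bar u)v^2=\|z_v\|^2$. Choose $\bar\varphi\in C_c^\infty(\Omega)$ with values in $[-1,0]$ and equal to $-1$ on $B_{1/2}(0)$. Then $\bar u$ is stationary for the bounded target $y_d=\bar y+\Delta\bar\varphi-216\bar\varphi$.

Now collapse one sphere to its center:

$$
u_k=\bar u-\mu_k+4\pi\rho_k\delta_{x_k}.
$$

We have $\|u_k-\bar u\|_{\mathcal M}=8\pi\rho_k\to0$ and $D_{\bar\varphi}(u_k)=0$. The function

$$
\xi_k=\mathcal G(u_k-\bar u)=\big(\rho_k/|x-x_k|-1\big)^+
$$

satisfies $\|\xi_k\|^2=|B_{\rho_k}|$ and $\|\xi_k\|_{L^1(\Omega)}=O(\rho_k^3)$. By (2.4), $y_k-\bar y-\xi_k=-L_{b_k}^{-1}(b_k\xi_k)$ with $0\le b_k\le216$. By (2.2), this difference tends to zero uniformly and is $O(\rho_k^3)$ in $L^2(\Omega)$. Since $\xi_k\ge5$ on $B_{\rho_k/6}(x_k)$, we have $y_k\ge4$ there for large $k$.

The function $a(s)-216s$ is nonpositive, and it is at most $-216$ for $s\ge4$. Therefore (3.1) gives

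$$
\begin{aligned}J(u_k)-J(\bar u)&=\frac12\|y_k-\bar y\|^2+\int_\Omega|\bar\varphi|\big(a(y_k)-216y_k\big)dx\\&\le\Big(\frac12+o(1)\Big)|B_{\rho_k}|-216\,|B_{\rho_k/6}|=\Big(-\frac12+o(1)\Big)|B_{\rho_k}|,\end{aligned}
$$

which is negative for large $k$. $\square$

**7. Nonlinearities of arbitrary growth.** Without a growth restriction, (1.2) may have no solution; in that case we set $J(u)=+\infty$. In [5, Theorem 6.4], quadratic growth is obtained among controls whose potentials obey a fixed $L^\infty$ bound. Combining Theorem 4.1 with a truncation result of Ponce and Wilmet removes this restriction in the autonomous case.

**COROLLARY 7.1.** *Let $\Omega$ be smooth and $\omega=\Omega$. Let $a\in C^2(\mathbb R)$ be nondecreasing with $a(0)=0$. Let $\bar u$ be stationary, with $|\bar y|\le M$ and $|y_d|\le M$ for some $M>0$. Suppose that $Q+D''>0$ on $Z\setminus\{0\}$ and that*

$$
\begin{aligned}1+\alpha a''(s)&>0\quad\text{for }x\in\operatorname{supp}\bar u^+,\ \ \bar y_*(x)\le s\le M,\\1-\alpha a''(s)&>0\quad\text{for }x\in\operatorname{supp}\bar u^-,\ \ -M\le s\le\bar y^*(x).\end{aligned}
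$$

*Then (4.2) holds, for some $\varepsilon,\sigma>0$, among all controls for which (1.2) is solvable.*

*Proof.* Let $\tilde a\in C^2(\mathbb R)$ agree with $a$ on $[-M,M]$, with

$$
\tilde a''(s)=a''(\pm M)\big(1-(|s|-M)/\gamma\big)^+\qquad\text{for }\pm s\ge M.
$$

Since $a'(\pm M)=0$ implies $a''(\pm M)=0$, the function $\tilde a$ is nondecreasing for small $\gamma>0$, and it satisfies (A1). By semicontinuity, $\bar y_*$ attains its minimum on $\operatorname{supp}\bar u^+$ and $\bar y^*$ its maximum on $\operatorname{supp}\bar u^-$, when these sets are nonempty. So $\nu(\operatorname{supp}\bar u)>0$ for $\tilde a$, and Theorem 4.1 gives (4.2) for the modified problem.

Let $u$ have the state $y$ with $\|y-\bar y\|\le\varepsilon$. By [18, Proposition 4.1, Remark 4.3], the truncation $y_M=\max\{-M,\min\{y,M\}\}$ is the state of a control $u_M$ with $\|u_M\|_{\mathcal M}\le\|u\|_{\mathcal M}$. It is also the state of $u_M$ for $\tilde a$. Pointwise,

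$$
|y_M-\bar y|\le|y-\bar y|,\qquad|y-y_d|^2\ge|y_M-y_d|^2+|y-y_M|^2.
$$

Hence

$$
J(u)\ge J(\bar u)+\frac\sigma2\|y_M-\bar y\|^2+\frac12\|y-y_M\|^2\ge J(\bar u)+\frac{\min\{\sigma,1\}}4\|y-\bar y\|^2.\qquad\square
$$

**REFERENCES**

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[4] E. Casas, A. Domínguez Corella, and N. Jork, *New assumptions for stability analysis in elliptic optimal control problems*, SIAM J. Control Optim., 61 (2023); arXiv:2205.03813.

[5] E. Casas and K. Kunisch, *Optimal control of semilinear elliptic equations in measure spaces*, SIAM J. Control Optim., 52 (2014), pp. 339–364.

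[6] E. Casas and K. Kunisch, *Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls*, SIAM J. Control Optim., 57 (2019), pp. 1328–1354.

[7] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[8] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[9] A. Domínguez Corella and T. M. Lê, *On the growth of nonconvex functionals at strict local minimizers*, arXiv:2409.01833.

[10] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

[11] F. Hoppe, *Sparse optimal control of a quasilinear elliptic PDE in measure spaces*, Math. Control Relat. Fields, 13 (2023).

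[12] B. S. Mordukhovich and T. T. A. Nghia, *Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces*, Nonlinear Anal., 86 (2013), pp. 159–180.

[13] V. H. Nhu, N. H. Son, P. Q. Sang, and T. Duy, *Generalized differentiability and second-order necessary optimality conditions for an elliptic optimal control problem with exponential nonlinearity and discrete measures*, arXiv:2605.19339.

[14] E. Otárola, *Semilinear optimal control with Dirac measures*, arXiv:2112.07114.

[15] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[16] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[17] A. C. Ponce, *Elliptic PDEs, Measures and Capacities*, EMS Tracts Math. 23, European Mathematical Society, Zürich, 2016.

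[18] A. C. Ponce and N. Wilmet, *Optimal control of nonlinear elliptic problems with sparsity*, SIAM J. Control Optim., 56 (2018); arXiv:1712.06159.

[19] N. T. Qui and D. Wachsmuth, *Full stability for a class of control problems of semilinear elliptic partial differential equations*, SIAM J. Control Optim., 57 (2019); arXiv:1710.07488.

[20] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–258.

[21] G. Wachsmuth and D. Walter, *No-gap second-order conditions for minimization problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 32 (2026), article 37.
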